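# Sharp Tracking Orders for Riemannian Real-Time Iteration

Claude

*Autonomous unpublished manuscript*

### Active Set SQP Correction Under Constant-Rank Degeneracy

**Abstract.** Real-time iteration follows a parametric nonlinear program with a fixed number $j$ of sequential quadratic programming rounds per sample. With sample spacing $h$, a strongly regular path is tracked with error $O(h^{2^j})$. This paper determines what remains of that bound when active constraint gradients may be dependent. Each round takes a full step to a local solution of a quadratic program (QP) with the exact, frozen Lagrangian Hessian. We assume a fixed constraint layout, the Mangasarian–Fromovitz qualification, relaxed constant rank jointly in the variables and the parameter, and strong second-order sufficiency for every multiplier. For each fixed $j$, the worst-case error has exact order $h^{a_j}$ as $h\to0$, where $a_j=1,2,3,4,8,12,16,32,\dots$ is the $j$th positive integer with one nonzero digit in base four. The optimality residual has exact exponents $1,2,2,4,6,8,16,\dots$. Supplying an exact multiplier at the start of every sample raises the error exponents only to $2,2,4,6,8,16,\dots$. The upper bounds allow infinitely many active-set changes. The lower bounds are attained by polynomial problems with $O(j)$ variables, for every working-set rule and any number of parallel tasks that share the QP.

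## 1 Introduction

A predictive controller must improve its solution before the next measurement arrives. Real-time iteration (RTI) therefore spends a fixed number $j$ of sequential quadratic programming (SQP) rounds on each sample, starting from the previous result [4]. If the data move by at most $h$ between samples and the solution path is strongly regular, each round squares the error. The tracking error is then $O(h^{2^j})$.

Contact and collision constraints often violate the linear independence constraint qualification (LICQ). Kungurtsev [8] develops a Riemannian RTI method for this case. Its regularity conditions are the Mangasarian–Fromovitz qualification (MFCQ), the relaxed constant-rank qualification (RCRQ), and the strong second-order sufficient condition (SSOSC) for every multiplier. Each round freezes one tangent-space QP, and parallel tasks solve it through different linearly independent working sets. The implementation runs up to three rounds per sample.

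When shift and rounding defects vanish, the tracking theorem [8, Theorem 6.7] bounds the error at sample $\ell$ by

$$
e_{\ell+1}\le K\big[(e_\ell+h)^2+\eta_\ell\big].
$$

It assumes finitely many active-set changes and a task-coverage hypothesis. The budget $\eta_\ell$ includes a Hessian defect, which arises when the QP returns a multiplier far from the one at which its Hessian was evaluated. It is noted in [8] that this term can be of first order. One may hope to remove it with more tasks, a better working-set rule, or a better multiplier at the start of the sample.

We show that none of these removes it, and we compute its exact cost. Table 1 lists the worst-case exponents of $h$ for the distance to the solution and for the Karush–Kuhn–Tucker (KKT) residual. A *reset* supplies an exact multiplier of the new problem at the start of every sample.

| Rounds $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
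|---|---|---|---|---|---|---|---|---|---|
| Distance, $a_j$ | 1 | 2 | 3 | 4 | 8 | 12 | 16 | 32 | 48 |
| Residual, $b_j$ | 1 | 2 | 2 | 4 | 6 | 8 | 16 | 24 | 32 |
| Distance with reset, $\hat a_j$ | 2 | 2 | 4 | 6 | 8 | 16 | 24 | 32 | 64 |
| Residual with reset, $\hat b_j$ | 1 | 2 | 4 | 4 | 8 | 12 | 16 | 32 | 48 |
| Strongly regular bound, $2^j$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |

*Table 1. The first four rows are upper bounds under Assumption 3.1 (Theorem 4.7), and every entry is attained (Theorem 5.1).*

Two rounds always give second-order tracking, with no hypothesis on events or task coverage. Three rounds guarantee distance $O(h^3)$ and residual $O(h^2)$, and no higher order. In particular, the third round does not improve the worst-case order of the residual on which acceptance is tested.

The loss comes from a cycle of three rounds. A step of length $\delta$ leaves a constraint error of order $\delta^2$. Under constant rank, this error perturbs the next QP's choice between competing multipliers only at order $\delta^4$. If the solution is within $\delta^4$ of a multiplier jump, the wrong multiplier can be chosen. The following round then has the wrong Hessian and makes no progress, and the round after it takes a step of length $\delta^4$.

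All statements concern fixed $j$ and $h\to0$. The examples grow with $j$, and no claim is made about $j\to\infty$ on a single problem.

## 2 Background

### 2.1 Real-time correction and sensitivity

Under strong regularity, SQP is a Newton method whose constants are uniform along the path. For example, two linearized steps per sample give error $O(h^4)$ [5]. Tracking estimates for problems with complementarity constraints are developed in [12].

Under MFCQ, constant rank [7, 11] and SSOSC, the primal solution remains Lipschitz, but the multiplier can jump [10, 13]. Ralph and Dempe [13] obtain the directional derivative from a QP whose Hessian is evaluated at a multiplier selected by a linear program. Kungurtsev and Jäschke [9] build such a linear program into their pathfollowing method. The entry $a_1=1$ is the expected consequence of that theory, and we do not claim it as new.

### 2.2 SQP with nonunique multipliers

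The classical local theory of SQP assumes a unique multiplier [3]. Wright [16] showed that a step can fail to be superlinear when the multiplier is not unique, and introduced stabilized SQP; see [18] for recent results. Under constant-rank conditions, Fischer [6] obtains quadratic convergence by solving an additional QP for the multiplier. Wright [17] obtains superlinear convergence by enforcing a working set and tolerating small violations of the other constraints.

These methods change the iteration, and their constants refer to one fixed problem. Tracking requires constants that stay bounded as the parameter approaches a degenerate value. To our knowledge, the exact tracking orders for a given number of unmodified rounds have not been determined before.

We use two known ideas. One is the sign-preserving decomposition of a vector into elementary vectors [15]. The other is the differentiation of a persistent linear dependence between gradients, which underlies second-order conditions under constant rank [1, 2]. Lemma 4.3 is a version of the stability results in [10, 13, 14], and its proof is included.

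## 3 Parametric Riemannian Nonlinear Program

**Problem and signs.** Let $\mathcal M$ be a finite-dimensional Riemannian manifold with a smooth retraction $R$, and let $I$ be a compact interval. Consider

$$
\min_{r\in\mathcal M} f(r,t)\quad\text{subject to}\quad c_{\mathcal E}(r,t)=0,\qquad c_{\mathcal I}(r,t)\ge0,\qquad t\in I. \tag{3.1}
$$

The finite index sets $\mathcal E,\mathcal I$ are fixed. The Lagrangian is $L=f-y^\top c$. A *state* is a pair $z=(r,y)$ with $y_{\mathcal I}\ge0$, and its KKT residual is

$$
\operatorname{res}(z,t)=\|\operatorname{grad}L\|+\|c_{\mathcal E}\|+\|\min(y_{\mathcal I},c_{\mathcal I})\|.
$$

**Assumption 3.1 (Regular path).** There is a continuous path $r_*(t)$ of KKT points, with multiplier sets $\Lambda(t)$. Near its graph, $f$ and $c$ have locally Lipschitz second derivatives in $(r,t)$. The following hold at every $(r_*(\bar t),\bar t)$.

1. *MFCQ.* The differential $D_rc_{\mathcal E}$ is onto, and some $d$ in its kernel has $D_rc_i[d]>0$ for every active inequality.
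2. *RCRQ.* For every set $J$ of active inequalities, $D_rc_{\mathcal E\cup J}(r,t)$ has constant rank for $(r,t)$ in a neighborhood.
3. *SSOSC.* For every $y\in\Lambda(\bar t)$, the form $\operatorname{Hess}_rL$ is positive definite on the subspace where $D_rc_i[d]=0$ for all $i\in\mathcal E\cup\operatorname{supp}y$.

In [8], RCRQ is stated at a fixed parameter and supplemented by uniform neighborhoods and singular-value bounds. We use the joint form, as in [13].

**Definition 3.2 (Round).** Fix a radius $\Delta>0$. A round at parameter $t$ from the state $(r,y)$ selects any KKT pair $(p,y^+)$ with $\|p\|\le\Delta$ of

$$
\min_{p\in T_r\mathcal M}\ \langle\operatorname{grad}f,p\rangle+\tfrac12\langle p,\operatorname{Hess}_rL(r,y,t)[p]\rangle
\quad\text{subject to}\quad
(c+D_rc[p])_{\mathcal E}=0,\quad (c+D_rc[p])_{\mathcal I}\ge0,
$$

and returns $z^+=(R_r(p),y^+)$.

All tasks of one round in [8] have this same target QP, and the synchronization barrier selects one of their endpoints. The arbitrary choice in Definition 3.2 therefore covers every working-set rule and every number of tasks. The acceptance test and the offline backup are not modeled. Our results describe which tolerances the online rounds can meet.

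**Definition 3.3 (Run).** Let $t_0,t_1,\ldots\in I$ satisfy $|t_{\ell+1}-t_\ell|\le h$. A $j$-round run starts from $z^{(0)}\in\{r_*(t_0)\}\times\Lambda(t_0)$ and obtains $z^{(\ell+1)}$ from $z^{(\ell)}$ by $j$ rounds at $t_{\ell+1}$. In a run *with reset*, the multiplier is replaced by an element of $\Lambda(t_{\ell+1})$ before these rounds.

**Exponents.** Set $a_0=b_1=\hat b_1=1$ and

$$
\begin{aligned}
a_{3m+l}&=l\,4^m\quad(m\ge0,\ l=1,2,3),&\qquad b_j&=2a_{j-2}\quad(j\ge2),\\
\hat a_j&=2a_{j-1}\quad(j\ge1),& \hat b_j&=2b_{j-1}\quad(j\ge2).
\end{aligned}
$$

## 4 Riemannian Tracking Theory Under Degeneracy

Assumption 3.1 holds throughout this section.

### 4.1 Error measures and uniform neighborhoods

For a state at parameter $t$, define

$$
\begin{aligned}
e&=d_{\mathcal M}(r,r_*(t)),\qquad
\chi=\max\big\{0,\ |c_i|\ (i\in\mathcal E\cup\operatorname{supp}y),\ -c_i\ (i\in\mathcal I)\big\},\\
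\epsilon&=e+\chi,\qquad \sigma=\chi+\|\operatorname{grad}L\|.
\end{aligned}
$$

The residual is at most a constant multiple of $\sigma$. A state is *local* if $e+\sigma\le\rho$.

Fix $\bar t$, take $t$ near $\bar t$, and use a chart $x$ around $r_*(\bar t)$. The neighborhood, $\rho$ and $\Delta$ are reduced as needed. The relations $\lesssim$ and $O(\cdot)$ have constants independent of $t$, the state and the selected QP pair. Finitely many such neighborhoods cover $I$, so the resulting estimates are uniform on $I$. An estimate for several consecutive rounds applies when the first state has $e+\sigma$ small enough.

Inequalities inactive at $r_*(\bar t)$ have zero multipliers in all local states and rounds, so we delete them. MFCQ bounds $y$ and $y^+$. Their limit points lie in $\Lambda(\bar t)$ when $t\to\bar t$ and $e,\sigma,p\to0$.

Write $A=D_xc$, with rows $A_i$, and $B(u)=\sum_i u_i\nabla^2c_i$. A round satisfies

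$$
\nabla L(x,y^+)+Hp=0,\qquad s^+:=c+Ap,\qquad s^+_{\mathcal E}=0,\qquad 0\le y^+_{\mathcal I}\perp s^+_{\mathcal I}\ge0. \tag{4.1}
$$

The Christoffel terms in the Hessian $H$ are linear in $\nabla L$. Hence

$$
H=\nabla^2L(x,y)+O(\sigma),\qquad x^+=x+p+O(\|p\|^2). \tag{4.2}
$$

The geometry enters only through (4.2).

### 4.2 Circuits of the active constraints

A *circuit* is a minimal set $J\subseteq\mathcal I$ for which the rows indexed by $\hat J=\mathcal E\cup J$ are dependent. By RCRQ, the circuits are the same throughout the neighborhood. Each has a $C^1$ dependence $\gamma(x,t)$, supported on $\hat J$, with $A^\top\gamma=0$. We normalize it by $|\gamma_{i_0}|=1$ for a fixed $i_0\in J$.

The entries $\gamma_i$, $i\in J$, have constant signs and are bounded away from zero. Both $\gamma$ and $-\gamma$ are called *oriented circuits*. For an oriented circuit, put

$$
J_\pm=\{i\in J:\pm\gamma_i>0\},\qquad \Phi_\gamma(x)=\gamma(x)^\top c(x).
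$$

The sign of $\Phi_\gamma$ decides whether a QP moves multiplier weight from $J_-$ to $J_+$.

**Lemma 4.1 (Variation of a circuit).** *For every vector $p$,*

$$
B(\gamma)p=-A^\top D\gamma[p],\qquad
\|D\gamma[p]\|\lesssim\|A_{\hat J}p\|,\qquad
|D\Phi_\gamma[p]|\lesssim\|c_{\hat J}\|\,\|A_{\hat J}p\|.
$$

*Proof.* Differentiating $A^\top\gamma=0$ gives the identity. The symmetric matrix $B(\gamma)$ therefore has range in that of $A_{\hat J}^\top$, so it vanishes on $\ker A_{\hat J}$. For $p$ in this kernel, $A^\top D\gamma[p]=0$. Since $D\gamma[p]$ is supported on the independent rows $\hat J\setminus\{i_0\}$, it is zero.

Constant rank bounds the nonzero singular values of $A_{\hat J}$ from below, which gives the first inequality. The second follows from $D\Phi_\gamma[p]=c^\top D\gamma[p]$. ∎

**Lemma 4.2 (Sign-preserving decomposition).** *Every $u\in\mathbb R^{\mathcal E\cup\mathcal I}$ can be written*

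$$
u=w+\sum_{\gamma\in\mathcal G}\theta_\gamma\gamma(x),\qquad \theta_\gamma>0,\qquad \|w\|\lesssim\|A^\top u\|,
$$

*where $\mathcal G$ is a set of oriented circuits. For $i\in\mathcal I$, the $i$th entry of each summand lies between $0$ and $u_i$.*

*Proof.* Consider the polyhedron

$$
\{u':A^\top u'=A^\top u,\ \ u_i'\in\mathbb R_+u_i\ (i\in\mathcal I)\}.
$$

It contains no line, because the equality rows are independent. Thus $u$ is a convex combination $w$ of its vertices plus a nonnegative combination of its extreme rays. The extreme rays are oriented circuits.

For a vertex $u'$, the rows $\mathcal E\cup\operatorname{supp}u'$ are independent. By RCRQ they are independent at $(r_*(\bar t),\bar t)$, and hence uniformly so nearby. This gives $\|u'\|\lesssim\|A^\top u\|$. The last assertion holds because the summands have compatible signs. ∎

### 4.3 Error bound and local solvability

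**Lemma 4.3 (Uniform error and step bounds).** *Every local state satisfies $e\lesssim\sigma$. A round from it exists, and every such round has $\|p\|\lesssim\epsilon\lesssim\sigma$.*

*Proof.* Suppose that $e\lesssim\sigma$ or $\|p\|\lesssim\epsilon$ fails along a sequence with $t\to\bar t$ and $e,\sigma,p\to0$. Let $x_*$ be the solution at $t$, choose $y_*\in\Lambda(t)$, and put $s_*=c(x_*)$. Pass to a subsequence on which all multipliers converge.

- If $\sigma=o(e)$, put $d=x-x_*$, $y'=y$ and $\bar y=\lim y_*$. Let $s_i'=0$ on $\mathcal E\cup\operatorname{supp}y$, and $s_i'=\max(c_i,0)$ elsewhere.
- If $\epsilon=o(\|p\|)$, put $d=p$, $y'=y^+$, $s'=s^+$ and $\bar y=\lim y$.

Let $\bar H$ be the Lagrangian Hessian at $(r_*(\bar t),\bar y,\bar t)$. In both cases $(s',y')$ is a complementary pair, and

$$
s'-s_*=Ad+o(\|d\|),\qquad A^\top(y'-y_*)=\bar Hd+o(\|d\|). \tag{4.3}
$$

Moreover, $s_{*,i}=o(\|d\|)$ for $i\in\operatorname{supp}\bar y$. In the first case this entry is zero, and in the second it is $O(\epsilon)$.

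Assume $d/\|d\|\to\hat d$ and $A\to\bar A$. By (4.3), $\bar A_{\mathcal E}\hat d=0$. Also $\bar A_i\hat d\le0$ on the support of $\lim y'$, so $\nabla f^\top\hat d\le0$. On the support of $\bar y$ we have $\bar A_i\hat d\ge0$, while $\bar y^\top\bar A\hat d=\nabla f^\top\hat d\le0$. These entries therefore vanish, and SSOSC gives $\hat d^\top\bar H\hat d>0$.

Now apply Lemma 4.2 to $y'-y_*$. Its remainder satisfies $w=O(\|d\|)$. Complementarity gives $(y_i'-y_{*,i})(s_i'-s_{*,i})\le0$ for every $i$, so $w^\top(s'-s_*)\le0$. By (4.3),

$$
d^\top\bar Hd=w^\top Ad+o(\|d\|^2)=w^\top(s'-s_*)+o(\|d\|^2)\le o(\|d\|^2),
$$

which is a contradiction.

For existence, take any sequence of states with $t\to\bar t$, $e,\sigma\to0$ and $y\to\bar y$. By SSOSC, $p=0$ is the unique minimizer of the limiting QP in some ball of radius less than $\Delta$. By MFCQ, the QPs of the sequence have feasible points tending to zero. Their minimizers over the ball therefore tend to zero and are eventually interior. The constraints are linear, so these minimizers have multipliers. ∎

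### 4.4 The effect of one frozen QP

For a round from a local state, (4.1) gives $A^\top(y^+-y)=\nabla L(x,y)+Hp=O(\sigma)$. Lemma 4.2 then provides

$$
y^+-y=w+\sum_{\gamma\in\mathcal G}\theta_\gamma\gamma(x),\qquad \|w\|\lesssim\sigma,\qquad \theta_\gamma\lesssim1. \tag{4.4}
$$

We call $\mathcal G$ the circuits of the round.

**Lemma 4.4 (One round).** *Every $\gamma\in\mathcal G$ satisfies*

$$
\|A_{\hat J}p\|+\|c_{\hat J}(x)\|\lesssim\chi,\qquad \Phi_\gamma(x)\le0,\qquad \|s^+_J\|\lesssim|\Phi_\gamma(x)|. \tag{4.5}
$$

*The returned state satisfies*

$$
\chi^+\lesssim\epsilon^2,\qquad \sigma^+\lesssim\chi+\sigma\epsilon, \tag{4.6}
$$

$$
\epsilon^+\lesssim\sigma\epsilon+\sum_{\gamma\in\mathcal G}\min\{|\Phi_\gamma(x)|,\ \theta_\gamma\chi\}. \tag{4.7}
$$

*Proof.* There are three kinds of rows in $\hat J$.

- For $i\in J_+$ we have $y_i^+>0$, so $s_i^+=0$ and $A_ip=-c_i\le\chi$.
- For $i\in J_-$ we have $y_i>0$, so $|c_i|\le\chi$ and $A_ip\ge-\chi$.
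- For $i\in\mathcal E$ we have $|A_ip|=|c_i|\le\chi$.

Every term of the zero sum $\sum_i\gamma_iA_ip$ is thus bounded above by $O(\chi)$. Hence every term is $O(\chi)$, which proves the first part of (4.5). The other parts follow from

$$
\Phi_\gamma(x)=\gamma^\top s^+=-\sum_{i\in J_-}|\gamma_i|\,s_i^+ .
$$

Next, $c(x^+)=s^++O(\epsilon^2)$, so $\chi^+\lesssim\epsilon^2$. For any bounded $y'$, Taylor expansion with (4.1) and (4.2) gives

$$
\nabla L(x^+,y')=-A^\top(y'-y^+)-B(y'-y)p+O(\sigma\epsilon). \tag{4.8}
$$

Lemma 4.1 and (4.5) give $\|B(\gamma)p\|\lesssim\chi$. Taking $y'=y^+$ and using (4.4) proves (4.6).

For (4.7), let $\mathcal G'$ contain the circuits with $|\Phi_\gamma(x)|\le\theta_\gamma\chi$. Define the comparison multiplier

$$
y'=y^+-\tfrac12\sum_{\gamma\in\mathcal G'}\theta_\gamma\big(\gamma-D\gamma[p]\big).
$$

On $J$, each entry of $\frac12(\gamma-D\gamma[p])$ lies between $0$ and $\gamma_i$. Thus $y_i'$ lies between $y_i$ and $y_i^+$ for $i\in\mathcal I$, and $(x^+,y')$ is a state.

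By Lemma 4.1, the first term of (4.8) equals $\frac12\sum_{\mathcal G'}\theta_\gamma B(\gamma)p$. It cancels the contribution of $\mathcal G'$ to the second term, up to $O(\epsilon^2)$. Therefore

$$
\|\nabla L(x^+,y')\|\lesssim\sigma\epsilon+\sum_{\mathcal G\setminus\mathcal G'}\theta_\gamma\chi .
$$

An inequality in the support of $y'$ belongs either to the support of $y^+$ or to a circuit in $\mathcal G'$. By (4.5),

$$
\chi(x^+,y')\lesssim\epsilon^2+\sum_{\mathcal G'}|\Phi_\gamma(x)|.
$$

Lemma 4.3, applied to $(x^+,y')$, bounds $e^+$ by the sum of these two right-hand sides. Together with $\chi^+\lesssim\epsilon^2$, this proves (4.7). ∎

In words, a multiplier jump harms the primal point only if the QP strictly prefers the new multiplier, and the harm is bounded by the size of that preference.

### 4.5 Consecutive rounds at one sample

Let $z_0,z_1,\dots$ be consecutive states at the same parameter. The round from $z_k$ has step $p_k$ and returns the slack $s_{k+1}$. Lemma 4.3 and (4.6) give

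$$
\epsilon_{k+1}\lesssim\sigma_{k+1}\lesssim\epsilon_k,\qquad
\epsilon_{k+2}\lesssim\sigma_{k+2}\lesssim\chi_{k+1}+\sigma_{k+1}^2\lesssim\epsilon_k^2. \tag{4.9}
$$

The next lemma is the main estimate.

**Lemma 4.5 (Three rounds).** *One has $\epsilon_3\lesssim\epsilon_0^4+\sigma_1\epsilon_1^2$.*

*Proof.* Apply (4.7) to the round from $z_2$. Its first term is $\sigma_2\epsilon_2\lesssim\epsilon_0^4$. Let $\gamma$ be one of its circuits, and let $w_1$ be the remainder in the decomposition (4.4) of $y_2-y_1$.

*Case 1: $y_{2,i}\le\|w_1\|$ for some $i\in J_-$.* Then $\theta_\gamma|\gamma_i|\le y_{2,i}\lesssim\sigma_1$. Hence $\theta_\gamma\chi_2\lesssim\sigma_1\epsilon_1^2$.

*Case 2: $y_{2,i}>\|w_1\|$ for every $i\in J_-$.* We show that $|\Phi_\gamma(x_2)|\lesssim\epsilon_0^4$. In this case $s_2$ vanishes on $\mathcal E\cup J_-$, so

$$
\Phi_\gamma(x_1)=\gamma(x_1)^\top s_2\ge0\ge\Phi_\gamma(x_2). \tag{4.10}
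$$

Let $i\in J_-$. If $y_{1,i}>0$, then $|A_i(x_1)p_1|=|c_i(x_1)|\le\chi_1$. If $y_{1,i}=0$, then $(y_2-y_1)_i>\|w_1\|$. The index $i$ then belongs to a circuit of the round from $z_1$, and (4.5) gives $|A_i(x_1)p_1|\lesssim\chi_1$. The same bound holds on $\mathcal E$. Recall that $\chi_1\lesssim\epsilon_0^2$.

For the remaining rows, (4.5) gives $\|c_{\hat J}(x_2)\|\lesssim\chi_2\lesssim\epsilon_0^2$. Thus, for $i\in J_+$,

$$
A_i(x_1)p_1=s_{2,i}-c_i(x_1)\le c_i(x_2)+O(\epsilon_1^2)+\chi_1\le O(\epsilon_0^2).
$$

The identity $\gamma(x_1)^\top A(x_1)p_1=0$ now yields $\|A_{\hat J}(x_1)p_1\|\lesssim\epsilon_0^2$.

Since $\|p_1\|\lesssim\epsilon_0$, every point $x$ on the segment from $x_1$ to $x_2$ satisfies

$$
\|A_{\hat J}(x)(x_2-x_1)\|\lesssim\epsilon_0^2,\qquad \|c_{\hat J}(x)\|\lesssim\epsilon_0^2.
$$

Lemma 4.1 gives $|\Phi_\gamma(x_1)-\Phi_\gamma(x_2)|\lesssim\epsilon_0^4$. By (4.10), the same bound holds for $|\Phi_\gamma(x_2)|$. ∎

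**Proposition 4.6 (Orders at a fixed sample).** *For every $j\ge1$, with constants depending on $j$,*

$$
\epsilon_j\lesssim\epsilon_0^{a_j},\qquad \sigma_j\lesssim\epsilon_0^{b_j}.
$$

*If $y_0\in\Lambda(t)$, the exponents can be replaced by $\hat a_j$ and $\hat b_j$.*

*Proof.* The bounds on $\epsilon_1,\epsilon_2,\epsilon_3$ follow from (4.9) and Lemma 4.5. For $k\ge1$, the same estimates give

$$
\epsilon_{k+3}\lesssim\epsilon_k^4+\epsilon_{k-1}^2\epsilon_{k+1}^2.
$$

The successive differences of $(a_k)$ are $0,1,1,1,4,4,4,16,\dots$. They are nondecreasing, so $2a_{k-1}+2a_{k+1}\ge4a_k=a_{k+3}$. Induction proves the bound on $\epsilon_j$, and (4.9) gives the bound on $\sigma_j$.

Suppose that $y_0\in\Lambda(t)$. Then $\sigma_0\lesssim e_0$. For a circuit of the first round, $c(x_*)$ vanishes on $\mathcal E\cup J_-$, so $\Phi_\gamma(x_*)\ge0\ge\Phi_\gamma(x_0)$. By (4.5), $\|c_{\hat J}\|\lesssim\epsilon_0$ on the segment joining these points. Lemma 4.1 gives $|\Phi_\gamma(x_0)|\lesssim\epsilon_0^2$, and (4.7) gives $\epsilon_1\lesssim\epsilon_0^2$. Now apply the first part starting from $z_1$, and use $\sigma_1\lesssim\epsilon_0$ for $j=1$. ∎

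### 4.6 Tracking over many samples

**Theorem 4.7 (Uniform tracking orders).** *Let Assumption 3.1 hold, let $\Delta$ be sufficiently small, and fix $j\ge1$. There are $K_j,h_j>0$ such that, for $h\le h_j$, every required round exists and every $j$-round run satisfies*

$$
d_{\mathcal M}\big(r^{(\ell)},r_*(t_\ell)\big)\le K_jh^{a_j},\qquad
\operatorname{res}\big(z^{(\ell)},t_\ell\big)\le K_jh^{b_j}\qquad(\ell\ge0).
$$

*Every run with reset satisfies these bounds with $\hat a_j$ and $\hat b_j$.*

*Proof.* Let $K$ be the constant in $\sigma^+\le K(\chi+\sigma\epsilon)$. Let $L_t$ bound the change of $\chi$ and $\sigma$, per unit change of $t$, for a local state. Put $K_0=K(1+L_t)+1$. We claim that every returned state is local and satisfies

$$
\chi\le h,\qquad \sigma\le K_0h. \tag{4.11}
$$

This holds at $t_0$. After a change of sample, $\chi\le(1+L_t)h$ and $\sigma\le(K_0+L_t)h$. The state remains local by uniform continuity of $r_*$, so $\epsilon\lesssim h$. By (4.6), the next round gives

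$$
\chi^+=O(h^2),\qquad \sigma^+\le K(1+L_t)h+O(h^2).
$$

For small $h$ this restores (4.11), and later rounds preserve it in the same way. Every sample thus starts with $\epsilon_0\lesssim h$, and Proposition 4.6 applies.

For runs with reset, first regard a KKT pair at $t_\ell$ as a state at $t_{\ell+1}$. Lemma 4.3 shows that $d_{\mathcal M}(r_*(t_\ell),r_*(t_{\ell+1}))\lesssim h$. If $e\le h$ at $t_\ell$, the reset state therefore has $\epsilon_0+\sigma_0\lesssim h$. Proposition 4.6 gives the stated bounds, and $\hat a_j\ge2$ restores $e\le h$. ∎

The loss relative to $2^j$ is caused by freezing the Hessian. A second solve at the same point removes it, in the spirit of Fischer's method [6].

**Corollary 4.8 (Refreshed Hessian).** *Under the hypotheses of Theorem 4.7, precede every round by an extra QP solve whose step is discarded and whose multiplier replaces $y$. Then $j$ such double rounds per sample give distance $O(h^{2^j})$.*

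*Proof.* Let the extra solve return the multiplier $\hat y$ and slack $\hat s$. By (4.1), $\sigma(x,\hat y)\lesssim\epsilon$. For a circuit of the round from $(x,\hat y)$, the slack $\hat s$ vanishes on $\mathcal E\cup J_-$. Hence $\Phi_\gamma(x)=\gamma^\top\hat s\ge0$, and (4.5) forces $\Phi_\gamma(x)=0$.

Now (4.6) and (4.7) give $\sigma^+\lesssim\epsilon$ and $\epsilon^+\lesssim\epsilon^2$. The condition $\epsilon\le h$ is therefore restored at every sample, and each double round squares $\epsilon$. ∎

## 5 Examples Attaining the Bounds

**Theorem 5.1 (Sharpness).** *Fix $j\ge1$ and one of the four bounds in Theorem 4.7. There is a problem (3.1) on $\mathbb R^n$, with $n\le2j/3+6$, polynomial data and $R_x(p)=x+p$, that has the following properties.*

1. *Assumption 3.1 holds. LICQ and strict complementarity hold for $t\ne0$, and the active set changes only at $t=0$.*
2. *For every small $h$, there are nonzero samples $t_0$ and $t_1=t_0+h$ on which every $j$-round run of the chosen kind attains the order of that bound. That is, the bounded quantity at $t_1$ is at least a positive constant, independent of $h$, times the stated power of $h$.*
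3. *In the examples with reset, the active set is constant on $[t_0,t_1]$.*

The proof occupies the rest of this section.

### 5.1 A chain of discs and wedges

Fix $m\ge0$. The variables are $(\xi_i,u_i)$ for $0\le i\le m+1$, together with $q_1,q_2$. There are $2m+6$ of them. Introduce the curvilinear coordinates

$$
v_i=u_i-\xi_{i-1}^2\ \ (1\le i\le m),\qquad v_{m+1}=u_{m+1},\qquad
\eta_1=q_1-\xi_m^2,\qquad \eta_2=q_2-\xi_{m+1}^2.
$$

Write $(\alpha,\beta)=(\xi_{m+1},v_{m+1})$. Stage $0$ has two variants, with $T>0$ small.

| Variant | $I$ | $v_0$ | $\delta_0$ | $\hat\delta_0$ | $(t_0,t_1)$ |
|---|---|---|---|---|---|
| A, no reset | $[-T,T]$ | $u_0$ | $t$ | $-t$ | $(-h/2,\ h/2)$ |
| B, reset | $[0,T]$ | $u_0-t$ | $t^2/64$ | $t^2/64$ | $(h,\ 2h)$ |

The remaining scales are

$$
\delta_i=\delta_{i-1}^4/16\ \ (1\le i\le m),\qquad \delta:=\delta_m,\qquad
\delta_{m+1}=\delta^2/64,\qquad \tau_1=\delta^4/2,\qquad \tau_2=\delta^{10},
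$$

and $\hat\delta_i=\delta_i$ for $i\ge1$. The objective is

$$
f=\sum_{i=0}^m\Big(v_i+\tfrac12v_i^2+\tfrac12\xi_i^2\Big)
+\tfrac12\alpha^2+\tfrac12(\beta+\xi_m)^2+\tfrac14\delta\beta
+\sum_{l=1}^2\Big(\eta_l+\tfrac12\eta_l^2\Big).
$$

For $0\le i\le m+1$ and $l=1,2$, the constraints are

$$
\begin{aligned}
v_i-\tfrac12(\xi_i^2+v_i^2)&\ge0 &&\text{(disc)},\\
v_i+4\delta_i\pm(\xi_i-\hat\delta_i)&\ge0&&\text{(wedge)},\\
\eta_l-\tfrac12\eta_l^2\ge0,\qquad \eta_l+\tau_l&\ge0&&\text{(probe)}.
\end{aligned}
$$

The multipliers of the discs are denoted by $\mu_i$, and those of the curved probe constraints by $\nu_l$. The probes are needed only for the residual bounds.

**Regularity.** The change to $(\xi,v,\eta)$ is a diffeomorphism. In these coordinates the problem is convex, the objective is strongly convex, and $\xi=0$, $v_i=\eta_l=1$ is strictly feasible. This gives MFCQ and SSOSC for every multiplier.

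Near the origin, the three constraint gradients of a stage lie in its coordinate plane and are pairwise independent. The two gradients of a probe are nonzero and parallel. Hence RCRQ holds jointly in $(x,t)$.

**Solution path.** For $t\ge0$, the solution is the origin of the coordinates $(\xi,v,\eta)$. For $t>0$, only the curved constraints are active. Their multipliers equal $1$, except that $\mu_{m+1}=\delta/4$.

In variant A with $t<0$, stage $0$ lies at the apex $(\xi_0,v_0)=(-t,-4t)$ of its wedge. Both wedge multipliers are near $1/2$, and $\mu_0=0$. All other coordinates remain zero, with only their curved constraints active. If $m=0$, the last multiplier is $\mu_1=-3t/4>0$.

These formulas prove assertions 1 and 3 of the theorem. They also give the finite event partition required in [8], with at most two pieces.

### 5.2 The stage subproblems

From now on, $t=t_1$ and $h\to0$. Only a fixed number of rounds is considered. By Section 4, all states have $e+\sigma=o(1)$, and all estimates below are uniform over the choices of QP multipliers.

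The rounds are performed in the original variables $(\xi,u,q)$. Let a prime denote the *linearized* value of a curvilinear coordinate after the step. The new coordinates equal the primed ones, except that

$$
v_i^+=v_i'-(\xi_{i-1}'-\xi_{i-1})^2\ \ (1\le i\le m),\qquad
\eta_1^+=\eta_1'-(\xi_m'-\xi_m)^2,\qquad
\eta_2^+=\eta_2'-(\alpha'-\alpha)^2. \tag{5.1}
$$

By the chain rule, the QP Hessian in primed coordinates is the Lagrangian Hessian of the convex formulation, with a term $\omega_i$ added to the diagonal entry of each $\xi_i$. Each $\omega_i$ is $-2$ times one of the derivatives $\partial L/\partial u_{i+1}$, $\partial L/\partial q_1$ or $\partial L/\partial q_2$. Thus $\omega_i=O(\sigma)$.

The QP is therefore strictly convex, and its step is unique. It separates into the stages $0,\dots,m-1$, the pair of stages $m$ and $m+1$, and the two probes. Its objective gradient has the following components, where $i\le m$:

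$$
\begin{aligned}
g_{\xi_i}&=\xi_i'+(\mu_i+\omega_i)(\xi_i'-\xi_i)+\mathbf 1_{\{i=m\}}(\beta'+\xi_m'),\\
g_{v_i}&=1+v_i'+\mu_i(v_i'-v_i),\\
g_\alpha&=\alpha'+(\mu_{m+1}+\omega_{m+1})(\alpha'-\alpha),\\
g_\beta&=\beta'+\xi_m'+\tfrac14\delta+\mu_{m+1}(\beta'-\beta),\\
g_{\eta_l}&=1+\eta_l'+\nu_l(\eta_l'-\eta_l).
\end{aligned}\tag{5.2}
$$

The wedges are unchanged by linearization. With the stage index omitted, a linearized disc is

$$
(1-v)v'-\xi\xi'+\tfrac12(\xi^2+v^2)\ge0. \tag{5.3}
$$

If it is the only active constraint of its stage, stationarity reads

$$
g_\xi=-\mu^+\xi,\qquad g_v=\mu^+(1-v). \tag{5.4}
$$

We identify QP solutions by solving the equations of a proposed working set and checking the remaining constraints and signs. Every working system used below is uniformly nonsingular. Comparison with $h=0$ shows that its primal solution is $o(1)$, and that $\mu_i^+=1+o(1)$ whenever the disc of a stage $i\le m$ is in the working set.

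**Lemma 5.2 (One stage).** *Let $i\le m$.*

1. *Every round has $|\xi_i'|+|v_i'|=O(\delta_i)$.*
2. *If $v_i^2\ge10\delta_i$, then $(\xi_i',v_i')=(\hat\delta_i,-4\delta_i)$ and $\mu_i^+=0$.*
3. *If $i<m$, $v_i^2=o(\delta_i)$ and $|\xi_i|\le(1+o(1))\delta_i$, then $\mu_i^+=1+o(1)$ and*
$$
\xi_i'=\frac{\mu_i-1+o(1)}{\mu_i+1+o(1)}\,\xi_i .
$$

*Proof.* Hold all other QP variables at their optimal values. The gradient of the stage objective is $(o(1),1+o(1))$ at every point of size $o(1)$.

The origin is feasible, so optimality gives $v_i'\le o(1)|\xi_i'|$. The wedge gives $v_i'\ge|\xi_i'|-5\delta_i$. These two inequalities prove assertion 1.

Under the hypothesis of assertion 2, the left side of (5.3) at the apex is at least $(1-o(1))\delta_i>0$. The gradient there is a positive combination of $(1,1)$ and $(-1,1)$. The apex is therefore optimal, and the disc is inactive.

For assertion 3, take the disc as the working set. Equations (5.2) and (5.4) give the stated values, and (5.3) gives $v_i'=o(\delta_i)$. Both wedge slacks are at least $(2-o(1))\delta_i$, so this is the QP solution. ∎

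### 5.3 Propagation along the chain

Superscripts now count rounds. In variant A, state $0$ is the KKT pair at $t_0$. It has $\xi_0=\delta_0$, $v_0=4\delta_0$ and $\mu_0=0$.

In variant B, the reset state has $v_0=-h$, so $v_0^2=16\delta_0$. By Lemma 5.2(2), one round gives $\xi_0=\delta_0$, $v_0=-4\delta_0$ and $\mu_0=0$. We call its result state $0$.

In both variants $\epsilon_0=O(\delta_0)$; for B this follows from Proposition 4.6. Hence

$$
\epsilon_k=O(\delta_0^{a_k}),\qquad \sigma_k=O(\delta_0^{b_k}),\qquad \delta\asymp\delta_0^{4^m}. \tag{5.5}
$$

**Lemma 5.3 (Three rounds per stage).** *For $0\le i\le m$,*

$$
\xi_i^{3i}=\delta_i,\qquad \mu_i^{3i}=0,\qquad (v_i^k)^2=o(\delta_i)\quad(k\ge3i).
$$

*Proof.* The case $i=0$ follows from the description of state $0$ and Lemma 5.2(1). Assume the statement for some $i<m$. Lemma 5.2(3) gives

$$
\xi_i^{3i+1}=-(1+o(1))\delta_i,\qquad \mu_i^{3i+1}=1+o(1),\qquad \xi_i^k=o(\delta_i)\quad(k\ge3i+2).
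$$

By (5.1) and Lemma 5.2(1),

$$
v_{i+1}^{3i+2}=-(1+o(1))\delta_i^2,\qquad v_{i+1}^k=o(\delta_i^2)\quad(k\ge3i+3).
$$

Since $\delta_i^4=16\delta_{i+1}$, Lemma 5.2(2) applies to stage $i+1$ in round $3i+3$. This proves the statement for $i+1$. ∎

### 5.4 The terminal stage and the distance bounds

We first show that $(\alpha,\beta)=O(\delta)$ in every round. This pair starts at zero. Fix the optimal value $\xi_m'$, which is $O(\delta)$. The remaining objective in $(\alpha',\beta')$ is uniformly strongly convex, and by induction its gradient at the feasible origin is $O(\delta)$. Its minimizer is therefore $O(\delta)$. Stationarity in $\beta'$ also gives $\mu_{m+1}=o(1)$.

In each of the next three rounds, put the disc of stage $m$ in the working set. The solutions below have $|\xi_m'|\le\delta$. Lemma 5.3 and (5.3) give $v_m'=o(\delta)$, so the wedge of stage $m$ is strictly inactive. The stationarity equation for $\xi_m'$ is

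$$
(2+\mu_m+\omega_m)\xi_m'+\beta'=(\mu_m+\omega_m-\mu_m^+)\,\xi_m. \tag{5.6}
$$

**Round $3m+1$.** Here $\xi_m=\delta$ and $\mu_m=0$. Leave stage $m+1$ unconstrained. Equation (5.6) and $g_\alpha=g_\beta=0$ give

$$
2\xi_m'+\beta'=-\delta+o(\delta),\qquad \xi_m'+\beta'=-\tfrac14\delta+o(\delta),\qquad \alpha'=o(\delta).
$$

Thus

$$
\xi_m^{3m+1}=-\tfrac34\delta+o(\delta),\qquad \beta^{3m+1}=\tfrac12\delta+o(\delta). \tag{5.7}
$$

All constraints of stage $m+1$ hold strictly. This is the QP solution, and $\mu_{m+1}^+=0$.

**Round $3m+2$.** Put stage $m+1$ at its apex:

$$
(\alpha^{3m+2},\beta^{3m+2})=\big(\tfrac1{64}\delta^2,\ -\tfrac1{16}\delta^2\big). \tag{5.8}
$$

Now $\mu_m=1+o(1)$, so (5.6) gives $\xi_m'=o(\delta)$. The gradient $(g_\alpha,g_\beta)=(o(\delta),\frac14\delta+o(\delta))$ is a positive combination of the wedge normals. By (5.7), the left side of (5.3) for this stage is $(\frac18-\frac1{16}+o(1))\delta^2>0$. This is again the QP solution, and again $\mu_{m+1}^+=0$.

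**Round $3m+3$.** Take the disc of stage $m+1$ as its working set. Since $b_{3m+2}>4^m$, (5.5) gives $\omega_{m+1}=o(\delta)$. Equation (5.4) gives

$$
(1+\omega_{m+1})\alpha'=(\omega_{m+1}-\mu_{m+1}^+)\alpha,\qquad
\mu_{m+1}^+(1-\beta)=\beta'+\xi_m'+\tfrac14\delta.
$$

The first equation shows that $\alpha'=O(\delta^2)$. Then (5.3) gives $\beta'=O(\delta^4)$, and (5.6) gives $\xi_m'=o(\delta)$. Hence $\mu_{m+1}^+=\frac14\delta+o(\delta)>0$, and

$$
\alpha^{3m+3}=-\big(\tfrac1{256}+o(1)\big)\delta^3. \tag{5.9}
$$

The wedge slacks are at least $(3-o(1))\delta_{m+1}$, so this is the QP solution.

The exact solution has $\xi_m=\alpha=0$. By (5.7)–(5.9), state $3m+l$ is at distance at least a constant times $\delta^l\asymp\delta_0^{a_{3m+l}}$ from it, for $l=1,2,3$.

In variant A, $\delta_0=h/2$, and the exponent after $j$ rounds is $a_j$. In variant B, $\delta_0=h^2/16$, and $j$ rounds produce state $j-1$. The exponent is then $2a_{j-1}=\hat a_j$. This includes $j=1$, since $\xi_0^0=\delta_0$.

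### 5.5 The residual bounds

We show that, for each $k\ge1$ and a suitable $m$ with $3m+1\le k$, state $k$ has residual at least a constant times $\delta_0^{b_k}$.

**States $3m+1$ and $2$.** At state $3m+1$, (5.7) gives

$$
\partial L/\partial\xi_m=(2+\mu_m)\xi_m+\beta+o(\delta)=-\tfrac74\delta+o(\delta).
$$

This is the required order, since $b_{3m+1}=4^m$. For $k=2$, take $m=0$. The point (5.8) violates its disc by $(\frac1{16}+o(1))\delta_0^2$.

**Action of a probe.** Since $g_\eta=1+o(1)$, each round gives

$$
\eta'=-\min\Big\{\tau,\ \frac{\eta^2}{2(1-\eta)}\Big\}. \tag{5.10}
$$

If $\tau$ is the strictly smaller term, then $\nu^+=0$. If $\tau$ is the strictly larger term and $\nu=0$, then $\nu^+=(1+\eta')/(1-\eta)$. In the latter case, the returned state has

$$
\partial L/\partial q=1+\eta^+-\nu^+(1-\eta^+)=-\eta+O(\eta^2+|\eta^+|). \tag{5.11}
$$

**State $3m+3$.** In rounds $3m+1$, $3m+2$ and $3m+3$, the coordinate $\xi_m$ moves by $\frac74\delta$, $\frac34\delta$ and $0$, up to $o(\delta)$. By (5.1) and (5.10), the corresponding values of $\eta_1$ are $-\frac{49}{16}\delta^2$, $-\frac9{16}\delta^2$ and $0$, up to $o(\delta^2)$.

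Since $\tau_1=\delta^4/2$, round $3m+2$ returns $\nu_1=0$, and round $3m+3$ is described by (5.11). The residual is at least $(\frac9{16}-o(1))\delta^2$. This matches $b_{3m+3}=2\cdot4^m$.

**State $3m+5$.** By (5.5), $\alpha^{3m+4}$ and $\alpha^{3m+5}$ are $O(\delta^4)$. Together with (5.8) and (5.9), this shows that the steps of $\alpha$ in rounds $3m+3$, $3m+4$ and $3m+5$ have sizes $\Theta(\delta^2)$, $\Theta(\delta^3)$ and $O(\delta^4)$. The corresponding values of $|\eta_2|$ are $\Theta(\delta^4)$, $\Theta(\delta^6)$ and $O(\delta^8)$.

Since $\tau_2=\delta^{10}$, round $3m+4$ returns $\nu_2=0$, and round $3m+5$ is described by (5.11). The residual is at least a constant times $\delta^6$. This matches $b_{3m+5}=6\cdot4^m$.

These cases cover every $k\ge1$. They give the exponent $b_j$ in variant A, and $2b_{j-1}=\hat b_j$ in variant B for $j\ge2$.

It remains to treat variant B with $j=1$. That round starts with $\mu_0=1$ and $v_0=-h$, and it ends at the apex. The two wedge multipliers sum to $g_{v_0}$, so the returned state has

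$$
\partial L/\partial u_0=1+v_0'-g_{v_0}=v_0-v_0'=-(1+o(1))h.
$$

In all cases $m\le j/3$, which gives the dimension bound. This completes the proof of Theorem 5.1. ∎

## 6 Conclusion

Under MFCQ, joint RCRQ and SSOSC for every multiplier, $j$ frozen-Hessian SQP rounds per sample have worst-case tracking error of exact order $h^{a_j}$. Three additional rounds multiply the exponent by four, compared with eight on a strongly regular path. Working-set rules and parallel tasks that share the QP cannot change this. An exact multiplier at the start of each sample leaves the same growth rate and gives no gain in the distance exponent for $j=2,5,8,\dots$. Solving a second QP with a refreshed Hessian in every round restores the exponent $2^j$.

The analysis assumes exact arithmetic and a fixed constraint layout. The examples make many constraints active at one parameter value, so they describe the worst case and may not reflect typical robotic problems. The lower bounds do not apply to methods that stabilize the QP, relax its constraints, or give each task its own Hessian.
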